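\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,a4wide,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\GT}{\mathcal{G}_T}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oz}{\overline{z}}
\newcommand{\fs}{f^\star}
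\newcommand{\smax}{\sigma_{\max}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sgd}{\textbf{\texttt{SGD}}\xspace}
\newcommand{\dsgd}{\textbf{\texttt{DSGD}}\xspace}
\newcommand{\gtdsgd}{\textbf{\texttt{GT-DSGD}}\xspace}
\allowdisplaybreaks

\title{Sharp High-Probability Rates and Transient Times\\ for Stochastic Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long decentralized stochastic gradient descent with gradient tracking (\gtdsgd) must run before it attains the centralized rate with high probability (HP). For smooth non-convex costs, $n$ agents, horizon $T$ and confidence parameter $\delta$, we prove the dimension-free rate $\bigO\big(\frac{1}{\sqrt{nT}}+\frac{\log(1/\delta)}{nT}\big)$ after a transient time $\bigO(nK^2)$, where $K$ is an explicit function of the weight matrix. We show that, for fixed step-sizes, this transient time is of the exact order on \emph{every} primitive doubly stochastic network, and that no algorithm has a better confidence term. The previous HP result, due to Armacki, Cai and Sayed, gives the rate $\bigO\big(\frac{\log(d/\delta)}{\sqrt{nT}}\big)$ in dimension $d$, after $\bigO\big(n^3/(1-\lambda)^8\big)$ iterations, where $1-\lambda$ is the spectral gap. On a ring, the transient time drops from $n^{19}$ to $n^5$, which is also below the $n^7$ known in the mean-squared sense. For Polyak-\L{}ojasiewicz costs we prove the last-iterate rate $\bigO\big(\frac{\log(1/\delta)}{nT}\big)$ after $K$ iterations, up to a logarithmic factor. The upper bounds allow arbitrary data heterogeneity, and noise whose sub-Gaussian scale grows linearly with the gradient norm.
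\end{abstract}

\section{Introduction}

In decentralized learning, $n\geq2$ agents hold private costs $f_i:\R^d\to\R$ and exchange messages with their neighbours in order to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x)=\frac1n\sum_{i\in[n]}f_i(x)\Big\}.
\end{equation}
Plain decentralized \sgd (\dsgd) is biased when the local costs differ, and gradient tracking (GT) \cite{next,diging,qu} is a standard remedy. With stochastic gradients, the resulting method \gtdsgd eventually converges as fast as centralized \sgd with batch size $n$. The number of iterations this takes is called the \emph{transient time}, and it measures the price of decentralization.

Most guarantees for \gtdsgd concern the mean-squared error (MSE). A high-probability (HP) guarantee instead describes a single run, bounding the error outside an event of probability $\delta$ at a cost logarithmic in $1/\delta$. For non-convex costs, the error of interest is
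\begin{equation}\label{eq:measure}
\GT\coloneqq\frac{1}{nT}\sum_{t\in[T]}\sum_{i\in[n]}\|\nabla f(x_i^t)\|^2,
\end{equation}
where $x_i^t$ is the model of agent $i$ at time $t$. Armacki, Cai and Sayed \cite{acs} gave the first HP bounds for \gtdsgd. Compared with MSE bounds, theirs have longer transient times, depend on the dimension, and restrict the growth of the noise by a power of the step-size. We remove these three losses and identify the exact order of the non-convex transient time, network by network.

\subsection{Literature Review}

Tables \ref{tab:nc} and \ref{tab:pl} summarize the closest results. In them, $1-\lambda$ is the spectral gap of the weight matrix, and $K$ and $\gamma$ are the network parameters of Definition \ref{def:net}.

\begin{table}[t]
\centering\footnotesize
\caption{Order of the transient time for non-convex costs. The ring and the two-dimensional torus carry lazy uniform weights. The entry for \cite{suda} requires a symmetric positive semidefinite weight matrix. The last row is both an upper and a lower bound.}\label{tab:nc}
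\medskip
\begin{tabular}{ccccccc}
\toprule
Work & Method & Result & Heterogeneity & Transient time & Ring & Torus\\
\midrule
\cite{as} & \dsgd & HP & bounded & $n^3/(1-\lambda)^4$ & $n^{11}$ & $n^7$\\
\cite{tks} & \dsgd & MSE & none & spectrum dependent & $n^5$ & $n^3\log^2n$\\
\cite{xin} & \gtdsgd & MSE & arbitrary & $n^3/(1-\lambda)^6$ & $n^{15}$ & $n^9$\\
\cite{suda} & \gtdsgd & MSE & arbitrary & $\frac{n^3}{(1-\lambda)^2}+\frac{n}{(1-\lambda)^{8/3}}$ & $n^7$ & $n^5$\\
\cite{acs} & \gtdsgd & HP & arbitrary & $n^3/(1-\lambda)^8$ & $n^{19}$ & $n^{11}$\\
\midrule
Thms.~\ref{thm:nc}, \ref{thm:lower} & \gtdsgd & HP & arbitrary & $nK^2$ & $n^5$ & $n^3\log^2n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering\footnotesize
\caption{Order of the transient time for P\L{} costs, with the conventions of Table \ref{tab:nc}. All entries are upper bounds. The result of \cite{as} needs strongly convex local costs, and $\epsilon\in(0,1]$ is a tuning parameter in \cite{acs}.}\label{tab:pl}
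\medskip
\begin{tabular}{cccccc}
\toprule
Work & Method & Result & Transient time & Ring & Torus\\
\midrule
\cite{as} & \dsgd & HP & $\frac{n}{1-\lambda}+\frac{1}{(1-\lambda)^2}$ & $n^4$ & $n^2$\\
\cite{suda} & \gtdsgd & MSE & $\frac{n}{1-\lambda}+\frac{1}{(1-\lambda)^{4/3}}$ & $n^3$ & $n^2$\\
\cite{acs} & \gtdsgd & HP & $n^{1+\epsilon}/(1-\lambda)^{4+2\epsilon}$ & $n^{9+5\epsilon}$ & $n^{5+3\epsilon}$\\
\midrule
Theorem \ref{thm:pl} & \gtdsgd & HP & $K+\gamma\log(n\gamma)$ & $n^2\log n$ & $n\log n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Centralized HP Results.} Under light-tailed noise, HP rates for \sgd and its variants are known for non-convex costs \cite{gl,lo,liu} and for Polyak-\L{}ojasiewicz (P\L{}) costs \cite{madden}. Gradient-dependent noise is treated for AdaGrad in \cite{ak}. Analyses of clipped methods \cite{gorbunov,sadiev} show by induction that the iterates stay in a good region, and our stopping argument is a version of that idea.

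\paragraph{Decentralized MSE Results.} Linear speed-up of \gtdsgd for non-convex and P\L{} costs was proved in \cite{xin}, and the dependence on the spectral gap was sharpened for symmetric weights in \cite{kls,suda}. Two recent works use the whole spectrum. Takezawa, Koloskova and Stich \cite{tks} do so for \dsgd. Their bound contains a heterogeneity term, and the values in Table \ref{tab:nc} apply when that term vanishes. Alghunaim, Cai and Sayed \cite{spectral} study a closely related GT recursion with strongly convex local costs. They write the disagreement as a convolution, bound its noise by an average over the eigenvalues of a diagonalizable weight matrix, and prove lower bounds on particular families of networks. The convolution we start from, and our parameters $\gamma$ and $K$, are counterparts of theirs. Finally, methods with several gossip rounds per iteration attain the optimal MSE rate up to logarithmic factors \cite{detag,yuan}.

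\paragraph{Decentralized HP Results.} HP bounds for \dsgd were obtained under bounded gradients in \cite{lu}, with linear speed-up in \cite{as}, and with clipping under heavy tails in \cite{heavy}. The only HP analysis of \gtdsgd that we know of is \cite{acs}.

\subsection{Contributions}

We analyze the algorithm of \cite{acs} under the same conditions on the costs and the network, and under a weaker condition on the noise.
\begin{enumerate}
\item For non-convex costs, Theorem \ref{thm:nc} gives the rate $\bigO\big(\frac1{\sqrt{nT}}+\frac{\log(1/\delta)}{nT}\big)$ after $\bigO(nK^2)$ iterations, with no dependence on $d$. The same proof improves the known MSE transient times under bounded variance alone.
\item For P\L{} costs, Theorem \ref{thm:pl} gives a dimension-free last-iterate rate $\bigO\big(\frac{\log(1/\delta)}{nT}\big)$ after $\bigO(K+\gamma\log(n\gamma))$ iterations, where $\gamma\leq10K$.
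\item Theorem \ref{thm:lower} shows that no fixed step-size achieves a non-convex transient time of smaller order than $nK^2$, on any network. It needs neither symmetry nor diagonalizability. For symmetric weights with spectrum bounded away from $-1$, every term of our tuned non-convex bound is sharp.
\item With mini-batches and accelerated gossip, Corollary \ref{cor:acc} gives an HP transient time of order $n/(1-\lambda)$ up to logarithmic factors. On rings and tori there is no logarithmic factor.
\end{enumerate}

\paragraph{Technical Challenges and Novelty.} The analysis in \cite{acs} bounds the disagreement through the norms of individual noise vectors, which discards cancellations across agents and time. We keep the noise as one quadratic form and prove a dimension-free concentration inequality for it, valid for adaptively chosen noise levels (Lemma \ref{lm:quad}). A second difficulty is that the analysis cannot be centered at a minimizer, as in \cite{spectral}, while centering it at the average model feeds the noise of that model back into the tracker. We center it at a smoothed average (Lemma \ref{lm:cons}). Lastly, the inequalities of Lemma \ref{lm:net} show that $K$ also controls the mixing time and the admissible step-size. This is why a single parameter determines the transient time.

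\paragraph{Paper Organization.} Sections \ref{sec:setup} and \ref{sec:method} give the assumptions and the algorithm. The results are in Section \ref{sec:main}, and Section \ref{sec:conc} lists open questions. All proofs are in the Appendix.

\paragraph{Notation.} We write $[m]=\{1,\ldots,m\}$ and $a_+=\max\{a,0\}$, and $\one$ is the all-ones vector in $\R^n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The relation $a\lesssim b$ means $a\leq Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. As in \cite{acs,suda}, transient times display only the dependence on $n$ and the network.

\section{Problem Setup}\label{sec:setup}

Agents communicate through a weight matrix $W=[w_{ij}]\in\R^{n\times n}$, where $w_{ij}>0$ only if agent $i$ receives messages from agent $j$.

\begin{assumption}\label{as:net}
$W$ is doubly stochastic and primitive.
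\end{assumption}

Let $J=\frac1n\one\one^\top$, $M=W-J$ and $\lambda=\|M\|$. Assumption \ref{as:net} gives $\lambda\leq1$ and $M^k\to0$. Our theorems do not require $\lambda<1$.

\begin{assumption}\label{as:cost}
Every $\nabla f_i$ is $L$-Lipschitz, and $\fs\coloneqq\inf f>-\infty$.
\end{assumption}

The next condition is used only in Theorem \ref{thm:pl}, where we write $\kappa=L/\mu$.

\begin{assumption}\label{as:pl}
For some $\mu\in(0,L]$, we have $\|\nabla f(x)\|^2\geq2\mu(f(x)-\fs)$ for all $x$.
\end{assumption}

At time $t$, an oracle gives agent $i$ the vector $g_i^t=\nabla f_i(x_i^t)+z_i^t$. Let $\F_t$ be the $\sigma$-algebra generated by all oracle outputs before time $t$.

\begin{assumption}\label{as:noise}
Given $\F_t$, the vectors $z_1^t,\ldots,z_n^t$ are independent and have zero mean. Moreover, for some constants $\sigma_i>0$ and $\rho\geq0$,
\[
\E\bigg[\exp\bigg(\frac{\|z_i^t\|^2}{\sigma_i^2+\rho^2\|\nabla f(x_i^t)\|^2}\bigg)\,\Big|\,\F_t\bigg]\leq e .
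\]
\end{assumption}

We set $\sigma^2=\frac1n\sum_i\sigma_i^2$ and $\smax=\max_i\sigma_i$. The case $\rho=0$ is the usual sub-Gaussian condition.

\begin{remark}
The relaxed condition of \cite{acs} bounds the conditional mean of $\exp(\|z_i^t\|^2/\sigma_i^2)$ by $\exp(1+\varrho\|\nabla f(x_i^t)\|)$, where $\varrho$ must be of order $\alpha_t^{2+\varepsilon}$ and $\alpha_t$ is the step-size. For any $\varrho\geq0$, Jensen's inequality turns this into the bound of Assumption \ref{as:noise} with denominator
\[
\sigma_i^2\big(1+\varrho\|\nabla f(x_i^t)\|\big)\leq\sigma_i^2\Big(1+\frac{\smax^2\varrho^2}{4\rho^2}\Big)+\rho^2\|\nabla f(x_i^t)\|^2,
\]
where $\rho>0$ is arbitrary. Assumption \ref{as:noise} therefore covers that condition, with no factor of the step-size. It also covers multiplicative Gaussian noise, which that condition excludes.
\end{remark}

\section{The Gradient Tracking Method}\label{sec:method}

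Each agent keeps a model $x_i^t$ and an estimate $y_i^t$ of the average gradient. The initial models $x_i^1$ are deterministic and may differ, and $y_i^0=g_i^0=0$. Given deterministic step-sizes $\alpha_t>0$, iteration $t\geq1$ of \gtdsgd consists of one oracle call per agent, followed by
\begin{equation}\label{eq:alg}
y_i^t=\sum_{j\in[n]}w_{ij}\big(y_j^{t-1}+g_j^t-g_j^{t-1}\big),\qquad
x_i^{t+1}=\sum_{j\in[n]}w_{ij}\big(x_j^t-\alpha_ty_j^t\big).
\end{equation}
Let $\ox^t$, $\oz^t$ and $h^t$ be the averages over $i$ of $x_i^t$, $z_i^t$ and $\nabla f_i(x_i^t)$. Averaging \eqref{eq:alg} gives
\begin{equation}\label{eq:avg}
\ox^{t+1}=\ox^t-\alpha_t(h^t+\oz^t).
\end{equation}
The initialization enters our bounds through
\[
\Delta_f=f(\ox^1)-\fs,\quad\Delta_x=\frac1n\sum_i\|x_i^1-\ox^1\|^2,\quad\Delta_g=\frac1n\sum_i\|\nabla f_i(\ox^1)-\nabla f(\ox^1)\|^2 .
\]
Throughout, $\Delta>0$ is any number with $\Delta\geq\Delta_f+L\Delta_x+\Delta_g/L$.

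\section{Main Results}\label{sec:main}

Subsection \ref{sub:prelim} develops the tools. Subsections \ref{sub:nc} and \ref{sub:pl} treat non-convex and P\L{} costs, and Subsection \ref{sub:lower} gives the lower bounds.

\subsection{Preliminaries}\label{sub:prelim}

Our first tool is a concentration inequality for quadratic forms in martingale differences.

\begin{lemma}\label{lm:quad}
Let $\zeta_1,\ldots,\zeta_N\in\R^d$ be adapted to a filtration $(\cH_j)$, with $\E[\zeta_j|\cH_{j-1}]=0$ and $\E[\exp(\|\zeta_j\|^2/s_j^2)|\cH_{j-1}]\leq e$. Here $s_j\in[0,s]$ is $\cH_{j-1}$-measurable, $s>0$ is a constant, and $s_j=0$ means $\zeta_j=0$. Then every deterministic positive semidefinite $\sQ\in\R^{N\times N}\setminus\{0\}$ satisfies
\[
\E\exp\bigg(\frac{\sum_{j,k}\sQ_{jk}\langle\zeta_j,\zeta_k\rangle-2\sum_j\sQ_{jj}s_j^2}{16\|\sQ\|s^2}\bigg)\leq1 .
\]
\end{lemma}

\begin{remark}\label{rmk:avg}
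Taking all entries of $\sQ$ equal to $N^{-2}$ shows that the average $\overline\zeta$ of the $\zeta_j$ obeys $\E\exp\big(N\|\overline\zeta\|^2/(16s^2)\big)\leq e$. Hence the factor $d$ in \cite[Lemma 1]{acs} is not needed. For sums, dimension-free bounds are classical \cite{pinelis,jn}. For general $\sQ$, Lemma \ref{lm:quad} is an inequality of Hanson--Wright type. Its closest relatives are \cite{hkz} and the martingale argument of \cite{ziemann}. The form above allows vector-valued terms and random levels $s_j$, both of which we need.
\end{remark}

We now describe the network. For $k\geq0$, put
\[
S_k=kM^{k+1},\qquad H_k=S_{k+1}-S_k=(k+1)M^{k+2}-kM^{k+1}.
\]
The matrix $H_k$ describes the effect of one gradient on the disagreement $k+1$ iterations later.

\begin{definition}\label{def:net}
The mixing time, the gain and the noise energy of $W$ are
\[
\tau=\min\big\{k\geq1:\|M^k\|\leq\tfrac12\big\},\qquad
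\gamma=\max\Big\{\tau,\sum_{k\geq0}\|H_k\|\Big\},\qquad
K=1+\sum_{k\geq0}\|H_k\|_F^2 .
\]
\end{definition}

\begin{lemma}\label{lm:net}
Under Assumption \ref{as:net}, the following hold.
\begin{enumerate}
\item $\tau\leq4K$ and $\gamma\leq5\sqrt{\tau K}\leq10K$.
\item $K\lesssim n\tau^3$. If $\lambda<1$, then $\tau\leq\lceil1/(1-\lambda)\rceil$.
\item If $W$ is symmetric with eigenvalues $1=\lambda_1>\lambda_2\geq\ldots\geq\lambda_n$, then
\begin{equation}\label{eq:K}
K=1+\sum_{j=2}^n\frac{2\lambda_j^4}{(1-\lambda_j)(1+\lambda_j)^3}.
\end{equation}
If also $\lambda_n\geq-1+\nu$ for some $\nu\in(0,1]$, then $\gamma\leq10\tau/\nu$.
\end{enumerate}
\end{lemma}

Formula \eqref{eq:K} is the analogue of \cite[Lemma 4]{spectral} for the recursion \eqref{eq:alg}. For positive semidefinite $W$, it bounds $K-1$ by Kemeny's constant $\sum_{j\geq2}(1-\lambda_j)^{-1}$.

To treat both classes of costs together, set $\mu=0$ when Assumption \ref{as:pl} is not imposed. We call a step-size schedule \emph{regular} if
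\begin{equation}\label{eq:regular}
0\leq\alpha_{t+1}^{-1}-\alpha_t^{-1}\leq\mu/2\quad\text{for all }t,\qquad\text{and}\qquad\eta\coloneqq\alpha_1L\gamma\leq c_0,
\end{equation}
where $c_0\in(0,1/8]$ is a universal constant fixed in the proof of Lemma \ref{lm:cons}. We use the weights and weighted norms
\[
\omega_t=\prod_{s=1}^t\Big(1-\frac{\mu\alpha_s}2\Big)^{-1},\qquad p_t=\omega_t\alpha_t,\qquad[a]_m^2=\sum_{t=1}^mp_t\|a_t\|^2,
\]
with $\omega_0=1$. When $\mu=0$, a regular schedule is a constant $\alpha$, and $p_t=\alpha$.

\subsection{Non-convex Costs}\label{sub:nc}

Let $X_t^2=\frac{L^2}n\sum_i\|x_i^t-\ox^t\|^2$ be the scaled consensus gap, and let $G_t=\|\nabla f(\ox^t)\|$. We use the following standard descent inequality \cite{xin,acs}.

\begin{lemma}\label{lm:descent}
If Assumptions \ref{as:net} and \ref{as:cost} hold and $\alpha_t\leq\frac1{4L}$, then
\[
f(\ox^{t+1})\leq f(\ox^t)-\frac{\alpha_t}2G_t^2-\frac{\alpha_t}4\|h^t\|^2-\alpha_t\langle\nabla f(\ox^t),\oz^t\rangle+\alpha_t^2L\|\oz^t\|^2+\frac{\alpha_t}2X_t^2 .
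\]
\end{lemma}

The next lemma bounds the consensus gap on every sample path. In it,
\[
\Delta_1\coloneqq\Delta_f+\alpha_1L^2\tau\Delta_x+\alpha_1^3L^2\tau^3\Delta_g\leq\Delta .
\]

\begin{lemma}\label{lm:cons}
Let Assumptions \ref{as:net} and \ref{as:cost} hold and let the schedule be regular. Then, for a universal constant $C$ and all $m\geq0$,
\[
[X]_{m+1}^2\leq C(\Delta_1+Q_m)+\tfrac16[h]_m^2,
\]
where $Q_m$, defined in \eqref{eq:Q}, is a quadratic form in the noise with deterministic coefficients.
\end{lemma}

For $\delta\in(0,1)$, define
\[
\ell=\log\frac3\delta,\qquad\chi=\frac{\smax^2}{\sigma^2}+\rho^2\ell,\qquad\overline\alpha=\frac{c}{L\gamma\chi},
\]
where $c\in(0,c_0]$ is a universal constant fixed in Appendix \ref{app:nc}. If $\rho=0$ and the $\sigma_i$ are equal, then $\chi=1$. Our main result follows.

\begin{theorem}\label{thm:nc}
Let Assumptions \ref{as:net}, \ref{as:cost} and \ref{as:noise} hold, let $T\geq1$ and $\delta\in(0,1)$, and let $\alpha_t\equiv\alpha\leq\overline\alpha$. With probability at least $1-\delta$,
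\begin{equation}\label{eq:nc}
\GT\lesssim\frac{\Delta_f}{\alpha T}+\frac{\alpha L\sigma^2}n+\frac{\alpha^2L^2\smax^2K}n+\frac{L^2\tau\Delta_x+\alpha^2L^2\tau^3\Delta_g}T+\frac{\sigma^2\ell}{nT}.
\end{equation}
In particular, the choice $\alpha=\min\Big\{\overline\alpha,\big(\frac{n\Delta}{L\sigma^2T}\big)^{1/2},\big(\frac{n\Delta}{L^2\smax^2KT}\big)^{1/3}\Big\}$ gives
\begin{equation}\label{eq:tuned}
\GT\lesssim\underbrace{\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L^2\Delta^2\smax^2K}{nT^2}\Big)^{1/3}+\frac{L\Delta\gamma\chi}T}_{\eqqcolon\RT}+\frac{\sigma^2\log(3/\delta)}{nT}.
\end{equation}
\end{theorem}

\begin{remark}
In \cite[Theorem 1]{acs}, the leading term is multiplied by $\log(d/\delta)$. In \eqref{eq:tuned} the dimension is absent. For $\rho=0$, the step-size does not depend on $\delta$, and $\delta$ appears only in a network-free term of order $1/(nT)$. For $\rho>0$, it also enters $\overline\alpha$ and the third term of $\RT$.
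\end{remark}

\begin{remark}
Since $\gamma\leq10K$, the transient time is $\bigO(nK^2)$; see Appendix \ref{app:trans}. By Lemma \ref{lm:net}, this is always $\bigO\big(n^3/(1-\lambda)^6\big)$, which closes the gap between the HP bound of \cite{acs} and the MSE bound of \cite{xin}. For symmetric positive semidefinite $W$ it is $\bigO\big(n^3/(1-\lambda)^2\big)$, without the term $n/(1-\lambda)^{8/3}$ of \cite{suda}. It is smaller still when few eigenvalues are close to $1$.
\end{remark}

\begin{remark}\label{rmk:mse}
Replace the exponential bound in Assumption \ref{as:noise} by $\E[\|z_i^t\|^2|\F_t]\leq\sigma_i^2$. Then \eqref{eq:nc}, without its last term, holds for $\E[\GT]$ whenever $\alpha L\gamma\leq c_0$. The improvement over MSE results thus does not rely on light tails.
\end{remark}

Theorem \ref{thm:nc} also applies when mini-batches are combined with several gossip rounds, as in \cite{detag,yuan}.

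\begin{corollary}\label{cor:acc}
In the setting of Theorem \ref{thm:nc}, let $W$ be symmetric, $\rho=0$ and $\sigma_i\equiv\sigma$, and let repeated oracle calls be conditionally independent. There are an integer
\[
R\lesssim\min\bigg\{\frac{\log n}{\sqrt{1-\lambda}},\ \Big(\sum_{j=2}^n(1-\lambda_j)^{-4}\Big)^{1/8}\bigg\}
\]
and a polynomial $P$ of degree at most $R$ with the following property. Run \gtdsgd for $T$ iterations with weights $P(W)$, batch size $R$ and the corresponding tuned step-size. This uses $T'=RT$ samples per agent and at most $2T'$ gossip rounds, and with probability at least $1-\delta$,
\[
\GT\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT'}}+\frac{L\Delta R}{T'}+\frac{\sigma^2\log(3/\delta)}{nT'} .
\]
\end{corollary}

The transient time is now $T'=\bigO(nR^2)$. On rings and two-dimensional tori, $R\lesssim(1-\lambda)^{-1/2}$. The first two terms then have the form of the MSE lower bound in \cite{yuan}, with no logarithmic loss.

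\subsection{P\L{} Costs}\label{sub:pl}

Following \cite{stich}, we hold the step-size constant for $T_0$ iterations and then let it decay. The choice $T_0=0$ gives a schedule of the form used in \cite{acs}.

\begin{theorem}\label{thm:pl}
Let Assumptions \ref{as:net}--\ref{as:noise} hold and let $\delta\in(0,1)$. Fix an integer $T_0\geq0$ and $t_0\geq6/(\mu\overline\alpha)$, and set $k_t=t_0+(t-T_0)_+$ and $\alpha_t=6/(\mu k_t)$. For every $T>T_0$, with probability at least $1-\delta$,
\[
\frac1n\sum_{i\in[n]}\big(f(x_i^{T+1})-\fs\big)\lesssim\Big(1+\frac{\kappa\chi K}{k_T}\Big)\bigg[\frac{\sigma^2(\kappa+\ell)}{\mu nk_T}+\frac{\kappa^2\smax^2K}{\mu nk_T^2}+\Delta e^{-3T_0/t_0}\Big(\frac{t_0}{k_T}\Big)^3\bigg].
\]
\end{theorem}

\begin{remark}
The choices $t_0=6/(\mu\overline\alpha)$ and $T_0=\lceil\frac{t_0}3\log(nt_0)\rceil$ do not depend on the horizon and give the transient time $\bigO(K+\gamma\log(n\gamma))$. Compared with \cite[Theorem 2]{acs}, there is no factor $\log d$, the condition number no longer multiplies $\log(1/\delta)$ in the leading term, and the agents need not share an initial model. An MSE noise term of the type $K/(nT^2)$ was obtained in \cite{spectral} for strongly convex local costs. Here the local costs need only be smooth.
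\end{remark}

\subsection{Lower Bounds}\label{sub:lower}

Fix $L,\Delta,\sigma>0$. Call an instance \emph{admissible} if Assumptions \ref{as:cost} and \ref{as:noise} hold with $\sigma_i\equiv\sigma$ and $\rho=0$, all agents start at the origin, and $\Delta_f+\Delta_g/L\leq\Delta$. For such instances $\chi=1$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c'>0$ such that the following hold for every $W$ satisfying Assumption \ref{as:net}.
\begin{enumerate}
\item For every $T\geq8\tau$ and every fixed step-size $\alpha>0$, there is an admissible instance on which \gtdsgd has $\GT\geq c'(\tau/\gamma)^3\min\{L\Delta,\RT\}$ with probability at least $1/4$.
\item Let $L=\Delta=\sigma=1$, and let $\beta\geq1$ satisfy $nK\geq32\beta^{18}$. There is a horizon $T\geq nK^2/\beta^{18}$ such that, for every fixed step-size $\alpha>0$, \gtdsgd has $\GT\geq c'\beta/\sqrt{nT}$ with probability at least $1/4$ on some admissible instance.
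\item For every algorithm making one oracle call per agent and iteration, every $T\geq1$ and every $\delta\in(0,1/8)$, there is an admissible instance on which $\GT\geq\min\big\{2L\Delta,\frac{\sigma^2\log(1/(8\delta))}{8nT}\big\}$ with probability at least $2\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The second statement says that, for any prescribed constant factor and all large $n$, \gtdsgd still misses the centralized rate by that factor at a time of order $nK^2$. With Theorem \ref{thm:nc}, the transient time for the measure \eqref{eq:measure} and fixed step-sizes is therefore $\Theta(nK^2)$ on every network. When $\gamma\lesssim\tau$, the first and third statements show that all of \eqref{eq:tuned} is sharp for $T\geq8\tau$, up to truncation at the trivial level $L\Delta$. By Lemma \ref{lm:net}, this includes all symmetric $W$ with spectrum bounded away from $-1$.
\end{remark}

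\section{Conclusion}\label{sec:conc}

A single parameter $K$ determines the non-convex transient time of \gtdsgd, and under sub-Gaussian noise an HP guarantee costs only the additive term $\sigma^2\log(1/\delta)/(nT)$. Three questions remain open here. We have not proved a matching lower bound for P\L{} costs. Our network lower bounds do not cover time-varying step-sizes. Finally, when $\gamma\gg\tau$, our bounds agree on the transient time but may differ on the error before it.

\appendix

\section{Introduction}

Appendix \ref{app:ineq} recalls standard facts, and Appendix \ref{app:tech} proves Lemmas \ref{lm:quad} and \ref{lm:net}. Appendix \ref{app:setup} derives a formula for the disagreement. Appendices \ref{app:nc}, \ref{app:pl} and \ref{app:lower} prove the three theorems, and Appendix \ref{app:trans} computes the transient times.

\section{Useful Inequalities}\label{app:ineq}

\begin{proposition}[see, e.g., \cite{lo}]\label{pr:subg}
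Let $\E\zeta=0$ and $\E\exp(\|\zeta\|^2/s^2)\leq e$. Then $\E e^{u\|\zeta\|^2}\leq e^{us^2}$ for $0\leq u\leq s^{-2}$, and $\E e^{\langle v,\zeta\rangle}\leq e^{s^2\|v\|^2}$ for all $v\in\R^d$.
\end{proposition}

\begin{proof}
The first claim is Jensen's inequality. If $s\|v\|\leq1$, the second follows from the first and $e^x\leq x+e^{x^2}$. Otherwise, combine the first with $\langle v,\zeta\rangle\leq s^2\|v\|^2/2+\|\zeta\|^2/(2s^2)$.
\end{proof}

\begin{proposition}\label{pr:smooth}
Under Assumption \ref{as:cost}, $f(x)\leq f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2$ and $\|\nabla f(y)\|^2\leq2L(f(y)-\fs)$. Consequently, $f(x)-\fs\leq2(f(y)-\fs)+L\|x-y\|^2$.
\end{proposition}

\begin{proposition}\label{pr:pz}
A positive semidefinite quadratic form $Z$ in centered jointly Gaussian variables has $\E Z^2\leq3(\E Z)^2$. By the Paley--Zygmund inequality, $\Prob(Z\geq\E Z/8)\geq(7/8)^2/3>1/4$.
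\end{proposition}

\begin{proposition}[Bretagnolle--Huber, see \cite{tsybakov}]\label{pr:bh}
For probability measures $\Prob_+,\Prob_-$ and any event $\mathcal E$, we have $\Prob_+(\mathcal E)+\Prob_-(\mathcal E^c)\geq\frac12\exp(-\mathrm{KL}(\Prob_+\|\Prob_-))$.
\end{proposition}

\section{Technical Results}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lm:quad}]
Let $q=2\|\sQ\|$ and take the Cholesky factorization $(I-\sQ/q)^{-1}=\mathsf C\mathsf C^\top$, with $\mathsf C$ lower triangular. Then $\mathsf U=\mathsf C^{-1}$ is lower triangular and $\mathsf U^\top\mathsf U=I-\sQ/q$. In particular, $\mathsf U_{jj}^2\leq1$. Since $0\preceq\sQ/q\preceq I/2$, we have $(I-\sQ/q)^{-1}\preceq I+2\sQ/q$, so $\mathsf C_{jj}^2\leq1+2\sQ_{jj}/q$. Hence
\[
1-\mathsf U_{jj}^2=1-\mathsf C_{jj}^{-2}\leq\mathsf C_{jj}^2-1\leq2\sQ_{jj}/q .
\]
The vectors $\pi_j=\sum_{k<j}\mathsf U_{jk}\zeta_k$ and $v_j=-q\mathsf U_{jj}\pi_j$ are $\cH_{j-1}$-measurable, and
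\begin{equation}\label{eq:chol}
\sum_{j,k}\sQ_{jk}\langle\zeta_j,\zeta_k\rangle=q\sum_j\big(\|\zeta_j\|^2-\|\mathsf U_{jj}\zeta_j+\pi_j\|^2\big)\leq\sum_j\Big(2\sQ_{jj}\|\zeta_j\|^2+2\langle v_j,\zeta_j\rangle-\frac{\|v_j\|^2}q\Big).
\end{equation}
Let $\theta=1/(8qs^2)$, so that $4\theta\sQ_{jj}s^2\leq1$. By the Cauchy--Schwarz inequality and Proposition \ref{pr:subg},
\[
\E\big[e^{2\theta\sQ_{jj}\|\zeta_j\|^2+2\theta\langle v_j,\zeta_j\rangle}\,\big|\,\cH_{j-1}\big]\leq e^{2\theta\sQ_{jj}s_j^2+8\theta^2s^2\|v_j\|^2}=e^{2\theta\sQ_{jj}s_j^2+\theta\|v_j\|^2/q}.
\]
If $\xi_j$ is the $j$-th summand on the right of \eqref{eq:chol}, this says $\E[e^{\theta(\xi_j-2\sQ_{jj}s_j^2)}|\cH_{j-1}]\leq1$. The tower rule completes the proof.
\end{proof}

The next lemma shows that a constant fraction of the sequence $H_k$ lies in its first $4\tau$ terms, so that slowly growing weights are harmless.

\begin{lemma}\label{lm:kernel}
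Let $r\geq1$ satisfy $r^{4\tau}\leq8/7$.
\begin{enumerate}
\item Each of $r^k\|M^k\|$, $r^k\|S_k\|/\tau$ and $r^k(1-1/\tau)^k$ is $\lesssim2^{-k/(4\tau)}$. In particular, each has sum and sum of squares $\lesssim\tau$.
\item $\sum_kr^k\|H_k\|\leq4\gamma$ and $\sum_kr^{2k}\|H_k\|_F^2\leq11K$.
\item $\sum_{k<4\tau}\|H_k\|\geq\frac7{16}\sum_{k}\|H_k\|$ and $\sum_{k<4\tau}\|H_k\|_F^2\geq\frac23(K-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|M^k\|\leq2^{1-k/\tau}$, $(1-1/\tau)^k\leq2^{-k/\tau}$ and $r^k\leq2^{k/(2\tau)}$. These give the first claim, and show that all the series converge. In $H_k=M^k\big(M^2+kM(M-I)\big)$ the second factor is affine in $k$, so
\[
H_{k+4\tau}=2M^{2\tau}H_{k+2\tau}-M^{4\tau}H_k .
\]
Let $a_k$ be either $r^k\|H_k\|$ or $r^k\|H_k\|_F$. Then $a_{k+4\tau}\leq r^{4\tau}\big(\frac12a_{k+2\tau}+\frac1{16}a_k\big)$. In both the $\ell_1$ and the $\ell_2$ norm, the tail $(a_k)_{k\geq4\tau}$ is therefore at most $\frac9{16}r^{4\tau}$ times the whole sequence. Taking $r=1$ gives the third claim. In general $\frac9{16}r^{4\tau}\leq\frac9{14}$, so the norm of the whole sequence is at most $\frac{14}5$ times that of $(a_k)_{k<4\tau}$. On this range $r^k\leq\frac87$, and the second claim follows because $\frac{14}5\cdot\frac87=3.2$.
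\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:net}]
1. The bound $\tau\leq4K$ is trivial for $\tau\leq2$. Otherwise let $m=\tau-2$. Since $\|M^{\tau-1}\|>1/2$,
\[
m/2<\|S_m\|=\Big\|\sum_{k<m}H_k\Big\|\leq\sqrt{m(K-1)},
\]
so $m<4(K-1)$ and $\tau\leq4K$. By Lemma \ref{lm:kernel} and Cauchy--Schwarz, $\sum_k\|H_k\|\leq\frac{16}7\sqrt{4\tau K}\leq5\sqrt{\tau K}$. Also $\tau\leq2\sqrt{\tau K}\leq4K$. This proves the bounds on $\gamma$.

2. Lemma \ref{lm:kernel} gives $K-1\leq4n\sum_k\|S_k\|^2\lesssim n\tau^3$. The bound on $\tau$ follows from $\|M^k\|\leq e^{-k(1-\lambda)}$.

3. For $|x|<1$, let $a_k=(k+1)x^k$ and $a_{-1}=0$. An eigenvalue $x$ of $M$ gives the eigenvalue $x^2(a_k-a_{k-1})$ of $H_k$, and
\[
\sum_{k\geq0}(a_k-a_{k-1})^2=2\sum_{k\geq0}a_k^2-2\sum_{k\geq0}a_ka_{k+1}=\frac{2(1+x^2)-4x}{(1-x^2)^3}=\frac2{(1-x)(1+x)^3}.
\]
This proves \eqref{eq:K}. If $x\geq-1+\nu$, then $1-x\leq\frac2\nu(1-|x|)$. Since $k|x|^{k/2}(1-|x|)\leq1$, we get $\|H_k\|\leq\lambda^k+\frac2\nu\lambda^{k/2}$. By symmetry $\sum_k\lambda^k=\sum_k\|M^k\|\leq2\tau$, so $\sum_k\lambda^{k/2}\leq4\tau$ and $\gamma\leq10\tau/\nu$.
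\end{proof}

\section{Analysis Setup}\label{app:setup}

Bold letters stack the agents' vectors, as in $\bx^t=(x_1^t,\ldots,x_n^t)\in\R^{nd}$. An $n\times n$ matrix acts on such vectors through its Kronecker product with $I_d$. Let $\tx^t=(I-J)\bx^t$ and $\widetilde\by^t=(I-J)\by^t$. Then \eqref{eq:alg} gives
\[
\widetilde\by^t=M(\widetilde\by^{t-1}+\bg^t-\bg^{t-1}),\qquad\tx^{t+1}=M(\tx^t-\alpha_t\widetilde\by^t).
\]
Define $\bu^t=\sum_{s=1}^tM^{t-s+1}\widetilde\by^s$. Unrolling the first recursion and summing by parts,
\[
\bu^t=\sum_{s=1}^tS_{t-s+1}(\bg^s-\bg^{s-1})=\sum_{s=1}^tH_{t-s}\bg^s .
\]
Unrolling the second recursion and using $M\widetilde\by^s=\bu^s-M\bu^{s-1}$,
\begin{equation}\label{eq:conv}
\tx^{t+1}=M^t\tx^1-\alpha_t\bu^t-\sum_{s=1}^{t-1}(\alpha_s-\alpha_{s+1})M^{t-s}\bu^s .
\end{equation}
This holds for any step-sizes. For a fixed step-size it corresponds to \cite[Lemma 3]{spectral}.

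Now let the schedule be regular and put $r=(1-\mu\alpha_1/2)^{-1/2}$. Since $\mu\alpha_1\tau\leq1/8$, Bernoulli's inequality gives $r^{4\tau}\leq8/7$, so Lemma \ref{lm:kernel} applies. By \eqref{eq:regular},
\begin{equation}\label{eq:weights}
\omega_t\leq r^2\omega_{t-1},\qquad p_t\leq p_{t+1}\leq r^2p_t,\qquad p_1\leq2\alpha_1,\qquad0\leq\alpha_t-\alpha_{t+1}\leq L\alpha_t^2 .
\end{equation}
For non-negative sequences, Young's convolution inequality then shows that
\begin{equation}\label{eq:young}
a_t\leq\sum_{s=1}^t\phi_{t-s}b_s\ \text{ for all }t\quad\Longrightarrow\quad[a]_m\leq\Big(\sum_{k\geq0}r^k\phi_k\Big)[b]_m .
\end{equation}

We next remove the recent noise from the average model. Let $e^1=0$ and
\[
e^{t+1}=(1-1/\tau)e^t-\alpha_t\oz^t,\qquad v^t=\ox^t-e^t .
\]
By \eqref{eq:avg}, the smoothed average $v^t$ starts at $\ox^1$ and satisfies
\begin{equation}\label{eq:v}
v^{t+1}-v^t=-\alpha_th^t+e^t/\tau .
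\end{equation}
Recall that $X_t=L\|\tx^t\|/\sqrt n$, and define
\[
U_t=\frac{\alpha_tL}{\sqrt n}\|\bu^t\|,\quad N_t=\frac{\alpha_tL}{\sqrt n}\Big\|\sum_{s=1}^tH_{t-s}\bz^s\Big\|,\quad E_t=L\|e^t\|,\quad Y_t=X_t+E_t+\|h^t\| .
\]
The noise will enter the descent argument through a quadratic and a linear term,
\begin{equation}\label{eq:Q}
Q_m=\sum_{t=1}^mp_t\big(N_t^2+E_t^2+\alpha_tL\|\oz^t\|^2\big),\qquad\Lambda_m=-4\sum_{t=1}^mp_t\langle\nabla f(\ox^t),\oz^t\rangle .
\end{equation}

\section{Proofs for Non-convex Costs}\label{app:nc}

The lemmas of this section hold for every regular schedule, so they also serve for P\L{} costs.

\begin{proof}[Proof of Lemma \ref{lm:descent}]
By \eqref{eq:avg} and Proposition \ref{pr:smooth},
\[
f(\ox^{t+1})\leq f(\ox^t)-\alpha_t\langle\nabla f(\ox^t),h^t+\oz^t\rangle+\alpha_t^2L\big(\|h^t\|^2+\|\oz^t\|^2\big).
\]
Now use $2\langle\nabla f(\ox^t),h^t\rangle=G_t^2+\|h^t\|^2-\|h^t-\nabla f(\ox^t)\|^2$, together with $\|h^t-\nabla f(\ox^t)\|\leq X_t$ and $\alpha_tL\leq1/4$.
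\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cons}]
Let $\bb^s=(\nabla f_1(v^s),\ldots,\nabla f_n(v^s))$. Smoothness, \eqref{eq:v} and $\alpha_sL\leq1/\tau$ give
\[
\|\bg^s-\bz^s-\bb^s\|\leq\sqrt n\,(X_s+E_s),\qquad\|\bb^{s+1}-\bb^s\|\leq\sqrt n\,(\|h^s\|+E_s)/\tau .
\]
Summation by parts gives
\[
\sum_{s=1}^tH_{t-s}\bb^s=S_t\bb^1+\sum_{s=1}^{t-1}S_{t-s}(\bb^{s+1}-\bb^s),
\]
and $\|S_t\bb^1\|=\|S_t(I-J)\bb^1\|\leq\|S_t\|\sqrt{n\Delta_g}$. Put $\phi_k=\|H_k\|+\|S_k\|/\tau$. These estimates, \eqref{eq:conv} and \eqref{eq:weights} yield
\begin{align}
U_t&\leq N_t+\alpha_tL\|S_t\|\sqrt{\Delta_g}+\alpha_tL\sum_{s=1}^t\phi_{t-s}Y_s,\label{eq:U}\\
X_{t+1}&\leq\|M^t\|X_1+U_t+\sum_{s=1}^{t-1}\alpha_sL\|M^{t-s}\|U_s .\label{eq:X}
\end{align}
By Lemmas \ref{lm:net} and \ref{lm:kernel},
\begin{equation}\label{eq:phi}
\sum_kr^k\phi_k\lesssim\gamma,\qquad\sum_kr^{2k}\phi_k^2\lesssim K+\tau\lesssim K .
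\end{equation}
Take weighted norms in \eqref{eq:U} and \eqref{eq:X}. Using \eqref{eq:weights}, \eqref{eq:young}, Lemma \ref{lm:kernel} and $\alpha_1L\tau\leq1$, we get
\[
[U]_m^2\lesssim[N]_m^2+\alpha_1^3L^2\tau^3\Delta_g+\eta^2[Y]_m^2,\qquad[X]_{m+1}^2\lesssim\alpha_1L^2\tau\Delta_x+[U]_m^2 .
\]
The constants are uniform over $\eta\leq1/8$. Hence, for a universal $C_0$,
\[
[X]_{m+1}^2+[U]_m^2\leq C_0\big(\Delta_1+[N]_m^2\big)+C_0\eta^2\big([X]_m^2+[E]_m^2+[h]_m^2\big).
\]
Fix $c_0\leq1/8$ with $C_0c_0^2\leq1/12$. As in the small-gain argument of \cite{diging}, we move $[X]_m^2$ to the left. This gives a slightly stronger form of the claim,
\begin{equation}\label{eq:cons}
[X]_{m+1}^2+[U]_m^2\leq C(\Delta_1+Q_m)+\tfrac16[h]_m^2 .\qedhere
\end{equation}
\end{proof}

Let $F_t=f(\ox^t)-\fs$. We have $G_t^2\geq2\mu F_t$, trivially so when $\mu=0$. Apply this to half of the term $\frac{\alpha_t}2G_t^2$ in Lemma \ref{lm:descent}, multiply by $4\omega_t$ and sum over $t\leq m$. Since $\omega_t(1-\mu\alpha_t/2)=\omega_{t-1}$, the sum telescopes to
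\[
4\omega_mF_{m+1}+[G]_m^2+[h]_m^2\leq4\Delta_f+2[X]_m^2+4Q_m+\Lambda_m .
\]
Add three times \eqref{eq:cons} and the inequality $[E]_m^2\leq Q_m$. For a universal $C_1$ and all $m\geq0$, we obtain
\begin{equation}\label{eq:V}
V_m\coloneqq4\omega_mF_{m+1}+[G]_m^2+\tfrac12[h]_m^2+[X]_{m+1}^2+[U]_m^2+[E]_m^2\leq C_1(\Delta_1+Q_m)+\Lambda_m .
\end{equation}
Note that $V_m$ is $\F_{m+1}$-measurable. With $D_t=\frac1n\sum_i\|\nabla f(x_i^t)\|^2$, we also have
\begin{equation}\label{eq:D}
D_t\leq2G_t^2+2X_t^2,\qquad\sum_{t=1}^mp_tD_t\leq2V_m .
\end{equation}

Fix $T$, and order the pairs $j=(t,i)\in[T]\times[n]$ lexicographically. The quantity $Q_T$ is a sum of squared norms of deterministic scalar combinations of the $z_i^t$. In the variables $\zeta_{(t,i)}=\sqrt{p_t/n}\,z_i^t$, it therefore equals $\sum_{j,k}\sQ_{jk}\langle\zeta_j,\zeta_k\rangle$ for a deterministic positive semidefinite matrix $\sQ$.

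\begin{lemma}\label{lm:form}
We have $\|\sQ\|\lesssim\eta$ and
\[
\sum_{j=(t,i)}\sQ_{jj}\frac{p_t\sigma_i^2}n\lesssim B_0\coloneqq\frac1n\sum_{t=1}^Tp_t\big(\alpha_tL\sigma^2+\alpha_t^2L^2K\smax^2\big).
\]
\end{lemma}

\begin{proof}
For arbitrary vectors $z_i^t$, let $Z^2=\sum_j\|\zeta_j\|^2=[\bz]_T^2/n$, so that $[\oz]_T\leq Z$. By \eqref{eq:young} and Lemma \ref{lm:kernel}, $[N]_T\leq4\eta Z$ and $[E]_T\lesssim\alpha_1L\tau Z\leq\eta Z$. The remaining part of $Q_T$ is at most $\alpha_1LZ^2\leq\eta Z^2$. Thus $\|\sQ\|\lesssim\eta$.

To find $\sQ_{jj}$ for $j=(t,i)$, evaluate $Q_T$ when $\zeta_j$ is a unit vector and all other variables vanish. Let $K_i$ be the sum over $k$ of $r^{2k}$ times the squared norm of column $i$ of $H_k$. The three parts of $Q_T$ give
\[
\sQ_{jj}\lesssim\alpha_t^2L^2K_i+\frac{\alpha_t^2L^2\tau}n+\frac{\alpha_tL}n\lesssim\alpha_t^2L^2K_i+\frac{\alpha_tL}n .
\]
The claim follows, since $\sum_iK_i\leq11K$ by Lemma \ref{lm:kernel}.
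\end{proof}

The following lemma is the probabilistic core of both upper bounds.

\begin{lemma}\label{lm:master}
Let Assumptions \ref{as:net}, \ref{as:cost} and \ref{as:noise} hold, together with Assumption \ref{as:pl} if $\mu>0$. Let the schedule be regular with $\alpha_1\leq\overline\alpha$, and put $B=\Delta_1+B_0+p_T\sigma^2\ell/n$. With probability at least $1-\delta$,
\[
V_T\lesssim B\qquad\text{and}\qquad\Pi_T\coloneqq\frac{p_T}n\Big\|\sum_{s=1}^TH_{T-s}\bz^s\Big\|^2\lesssim\chi KB .
\]
\end{lemma}

\begin{proof}
Let $A\geq1$ be a universal constant chosen below. Until then, implied constants depend on neither $A$ nor $c$. Recall that $\ell\geq1$ and $\eta\rho^2\ell\leq\eta\chi\leq c$.

\emph{Stopping.} Let $t^\star$ be the first $m\in\{0,\ldots,T\}$ with $V_m>AB$, and let $t^\star=T$ if there is none. Write $V=V_{t^\star}$. For $t\in[T]$, the indicator $I_t$ of $\{t\leq t^\star\}$ is $\F_t$-measurable. When $I_t=1$ we have $V_{t-1}\leq AB$, so Proposition \ref{pr:smooth} and \eqref{eq:weights} give
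\begin{equation}\label{eq:local}
p_tG_t^2\leq4\alpha_1L\omega_{t-1}F_t\leq\eta AB,\qquad p_tX_t^2\leq AB,\qquad p_tD_t\leq4AB .
\end{equation}
For $j=(t,i)$, define
\[
\widehat\zeta_j=I_t\zeta_j,\qquad s_j^2=I_t\frac{p_t}n\big(\sigma_i^2+\rho^2\|\nabla f(x_i^t)\|^2\big),
\]
and let $\cH_j$ be generated by $\F_t$ and $z_1^t,\ldots,z_i^t$. By \eqref{eq:local} and the definition of $B$,
\[
s_j^2\leq\frac{p_T\smax^2}n+4\rho^2AB\leq s^2\coloneqq\frac{4A\chi B}\ell .
\]
By Assumption \ref{as:noise}, the sequence $\widehat\zeta_j$ satisfies the hypotheses of Lemma \ref{lm:quad}.

\emph{The quadratic term.} The $t$-th summand of $Q_T$ involves only the noise up to time $t$, so $Q_{t^\star}\leq\sum_{j,k}\sQ_{jk}\langle\widehat\zeta_j,\widehat\zeta_k\rangle$. Apply Lemma \ref{lm:quad} and Markov's inequality, followed by Lemma \ref{lm:form} and \eqref{eq:D}. With probability at least $1-\delta/3$,
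\begin{equation}\label{eq:Qbound}
Q_{t^\star}\leq2\sum_j\sQ_{jj}s_j^2+16\|\sQ\|s^2\ell\lesssim B_0+\eta\rho^2\sum_{t\leq t^\star}p_tD_t+\eta A\chi B\lesssim B+cV+cAB .
\end{equation}

\emph{The linear term.} We have $\Lambda_{t^\star}=\sum_j\langle a_j,\widehat\zeta_j\rangle$, where $a_{(t,i)}=-4\sqrt{p_t/n}\,\nabla f(\ox^t)$ is predictable. Let $\theta=\ell/(64B)$. By Proposition \ref{pr:subg}, the tower rule and Markov's inequality, with probability at least $1-\delta/3$ we have $\Lambda_{t^\star}\leq\theta\sum_j\|a_j\|^2s_j^2+\ell/\theta$. By \eqref{eq:D} and \eqref{eq:local},
\[
\sum_j\|a_j\|^2s_j^2=\frac{16}n\sum_{t\leq t^\star}p_t^2G_t^2(\sigma^2+\rho^2D_t)\leq16\Big(\frac{p_T\sigma^2}n+2\rho^2\eta AB\Big)V\leq\frac{16B}\ell(1+2cA)V .
\]
On this event, therefore,
\begin{equation}\label{eq:Lbound}
\Lambda_{t^\star}\leq\tfrac14(1+2cA)V+64B .
\end{equation}

\emph{Removing the stopping.} Substituting \eqref{eq:Qbound} and \eqref{eq:Lbound} into \eqref{eq:V} gives
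\[
V\leq C_2B+\tfrac14V+C_2cA(V+B),
\]
where $C_2\geq1$ is universal and independent of $A$ and $c$. Choose $A=4C_2$, and then $c=\min\{c_0,1/(4C_2A)\}$. It follows that $V\leq(2C_2+\frac12)B\leq AB$. By the definition of $t^\star$, this forces $t^\star=T$, and so $V_T\leq AB$.

\emph{The last noise term.} As a quadratic form in the $\zeta_j$, the quantity $\Pi_T$ has trace $\sum_s\frac{p_T}{p_s}\|H_{T-s}\|_F^2\leq11K$, and its spectral norm is at most its trace. By Lemma \ref{lm:quad}, its value at $\widehat\zeta$ is $\lesssim Ks^2\ell\lesssim\chi KB$ with probability at least $1-\delta/3$. On the two previous events $\widehat\zeta=\zeta$, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nc}]
Take $\mu=0$, so that $p_t=\alpha$. By \eqref{eq:D} and Lemma \ref{lm:master}, with probability at least $1-\delta$,
\[
\GT\leq\frac{2V_T}{\alpha T}\lesssim\frac{\Delta_1}{\alpha T}+\frac{\alpha L\sigma^2}n+\frac{\alpha^2L^2K\smax^2}n+\frac{\sigma^2\ell}{nT},
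\]
which is \eqref{eq:nc}. For the tuned step-size, $1/\alpha$ is at most the sum of the reciprocals of its three candidates, so $\Delta_1/(\alpha T)\leq\RT$. The second and third terms above are at most the first and second terms of $\RT$, respectively.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:mse}]
The iterates are square integrable because the gradients are Lipschitz. Hence $\E\Lambda_T=0$, and $\E Q_T=\sum_j\sQ_{jj}\E\|\zeta_j\|^2\lesssim B_0$ by orthogonality and Lemma \ref{lm:form}. Take expectations in \eqref{eq:V} and use \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:acc}]
We seek $P$ with $P(1)=1$ and $\sum_{j\geq2}P(\lambda_j)^4\leq1/16$. If $\lambda=0$, take $P(x)=x$. Otherwise, let $\mathsf T_R$ be the Chebyshev polynomial of degree $R$. The usual choice $P(x)=\mathsf T_R(x/\lambda)/\mathsf T_R(1/\lambda)$ \cite{scaman} has $|P(\lambda_j)|\leq2(1+\sqrt{1-\lambda})^{-R}$, so some $R\lesssim\log n/\sqrt{1-\lambda}$ suffices. Alternatively, in the spirit of \cite{berthier}, take the Fej\'er polynomial
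\[
P(x)=\frac{1-\mathsf T_R(x)}{R^2(1-x)} .
\]
It has $P(1)=1$ and $0\leq P(\lambda_j)\leq\frac2{R^2(1-\lambda_j)}$, so $R=\big\lceil2\big(\sum_{j\geq2}(1-\lambda_j)^{-4}\big)^{1/8}\big\rceil$ suffices.

The matrix $P(W)$ may have negative entries. However, our proofs use Assumption \ref{as:net} only through $W\one=W^\top\one=\one$, $\|M\|\leq1$ and $\tau<\infty$, and these hold for $P(W)$. Indeed $\|P(W)-J\|\leq1/2$, so its mixing time is $1$. Since $(1-x)(1+x)^3\geq3/16$ for $|x|\leq1/2$, Lemma \ref{lm:net} gives $K\leq2$ and $\gamma\leq8$ for $P(W)$. By Remark \ref{rmk:avg}, the batched noise satisfies Assumption \ref{as:noise} with $16\sigma^2/R$ in place of $\sigma^2$. Now apply \eqref{eq:tuned}. Since $K\leq2$, its second term is at most a constant times a weighted geometric mean of the first and third.
\end{proof}

\section{Proofs for P\L{} Costs}\label{app:pl}

\begin{proof}[Proof of Theorem \ref{thm:pl}]
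The schedule is regular and $\alpha_1\leq\overline\alpha$, so we may work on the event of Lemma \ref{lm:master}. By Proposition \ref{pr:smooth},
\[
\frac{\omega_T}n\sum_i\big(f(x_i^{T+1})-\fs\big)\leq2\omega_TF_{T+1}+\frac{\omega_T}LX_{T+1}^2 .
\]
The first term is $\lesssim B$. Inserting \eqref{eq:U} for $U_T$ into \eqref{eq:X} bounds $X_{T+1}$ by five terms. We estimate them using \eqref{eq:weights}, Lemma \ref{lm:kernel}, \eqref{eq:phi} and the Cauchy--Schwarz inequality:
\begin{align*}
\frac{\omega_T}L\|M^T\|^2X_1^2&\leq\big(r^T\|M^T\|\big)^2L\Delta_x\lesssim\Delta,\\
\frac{\omega_T}L\alpha_T^2L^2\|S_T\|^2\Delta_g&\leq\big(r^T\|S_T\|/\tau\big)^2\Delta_g/L\lesssim\Delta,\\
\frac{\omega_T}LN_T^2&=\alpha_TL\,\Pi_T\lesssim\alpha_TL\chi KB,\\
\frac{\omega_T}L\Big(\alpha_TL\sum_{s\leq T}\phi_{T-s}Y_s\Big)^2&\leq\alpha_TL\Big(\sum_kr^{2k}\phi_k^2\Big)[Y]_T^2\lesssim\alpha_TLKB,\\
\frac{\omega_T}L\Big(\sum_{s<T}\alpha_sL\|M^{T-s}\|U_s\Big)^2&\leq\alpha_1L\Big(\sum_kr^{2k}\|M^k\|^2\Big)[U]_T^2\lesssim B .
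\end{align*}
Consequently,
\begin{equation}\label{eq:last}
\frac1n\sum_i\big(f(x_i^{T+1})-\fs\big)\lesssim(1+\alpha_TL\chi K)\Big(\frac{\Delta+B_0}{\omega_T}+\frac{\alpha_T\sigma^2\ell}n\Big).
\end{equation}

It remains to evaluate the weights. We have $\omega_{t-1}/\omega_t=1-3/k_t$, which is at most both $e^{-3/k_t}$ and $\big((k_t-1)/k_t\big)^3$. Using the first bound for $t\leq T_0$ and the second afterwards gives $1/\omega_T\leq e^{-3T_0/t_0}(t_0/k_T)^3$.

For $q\in\{2,3\}$, let $\Sigma_t=\sum_{s\leq t}\frac{\omega_s}{\omega_t}k_s^{-q}$. We claim that $\Sigma_t\leq k_t^{1-q}$, which is clear for $t=0$. For the inductive step, write $k=k_t>3$ and note that $k_{t-1}\geq k-1$ and $1-3/k\leq(1-1/k)^q$. Then
\[
\Sigma_t\leq\Big(1-\frac3k\Big)(k-1)^{1-q}+k^{-q}\leq\frac{k-1}{k^q}+\frac1{k^q}=k^{1-q}.
\]
Hence $\frac{B_0}{\omega_T}\lesssim\frac{\kappa\sigma^2}{\mu nk_T}+\frac{\kappa^2\smax^2K}{\mu nk_T^2}$. Substituting these bounds into \eqref{eq:last} proves the theorem.
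\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

The first two parts of Theorem \ref{thm:lower} follow from one construction, which puts no restriction on the step-size.

\begin{lemma}\label{lm:hard}
Let $T\geq8\tau$ and $\alpha>0$, and put $a=\alpha L$ and $\widehat a=\min\{a,1/\gamma\}$. There is an admissible instance with $d=3$ on which, with probability at least $1/4$,
\[
\GT\gtrsim\Phi\coloneqq\frac{L\Delta}{1+aT}+\frac{\sigma^2}n\min\{a,a^2T\}+\widehat a^2\Big(\frac{\sigma^2K}n+\frac{L\Delta\tau^3}T\Big).
\]
\end{lemma}

\begin{proof}
Let $L'=L/(1+2aT)$ and $b_0=\sqrt{L\Delta/2}$. Choose $b\in\R^n$ with $b\perp\one$ and $\|b\|^2=nL\Delta/2$. If $\tau\geq3$, take $b$ along a top right singular vector of $M^{\tau-1}$, which is orthogonal to $\one$ because $M\one=0$. Define
\[
f_i(x)=\frac{L'}2x_{(1)}^2+\sqrt{\frac{L'\Delta}2}\,x_{(1)}+\frac L2x_{(2)}^2+(b_0+b_i)x_{(2)}+\frac L2x_{(3)}^2 .
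\]
The oracle adds independent $\mathcal N(0,\sigma^2/4)$ noise to the third coordinate only. Then $\E\exp(\|z_i^t\|^2/\sigma^2)=\sqrt2$ and $\Delta_f=\Delta_g/L=\Delta/2$, so the instance is admissible. The coordinates evolve separately, and their contributions to $\GT$ add up.

In the first coordinate, all agents run the same gradient descent, with $\alpha L'T\leq1/2$. The contribution is at least $\frac{L'\Delta}2(1-\alpha L')^{2T}\geq L'\Delta/8$, which gives the first term of $\Phi$.

Now restrict all notation to the second or the third coordinate. Then $\bg^s=L\bx^s+\boldsymbol\xi^s$, where $\boldsymbol\xi^s=b_0\one+b$ or $\boldsymbol\xi^s=\bz^s$, respectively. The contribution to $\GT$ is exactly $\frac1T\sum_{t\leq T}(G_t^2+X_t^2)$. Since $H_k\one=0$, formula \eqref{eq:conv} becomes
\[
\tx^{t+1}+a\sum_{s\leq t}H_{t-s}\tx^s=-\alpha\sum_{s\leq t}H_{t-s}\boldsymbol\xi^s .
\]
By Young's inequality, the $\ell_2$ norm of the left side over $t<T$ is at most $(1+a\gamma)\big(\sum_{t\leq T}\|\tx^t\|^2\big)^{1/2}$. As $a/(1+a\gamma)\geq\widehat a/2$,
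\begin{equation}\label{eq:reverse}
\sum_{t\leq T}X_t^2\geq\frac{\widehat a^2}{4n}\sum_{t<T}\Big\|\sum_{s\leq t}H_{t-s}\boldsymbol\xi^s\Big\|^2 .
\end{equation}

In the second coordinate, the inner sum equals $S_tb$. For $1\leq t\leq\tau-2$, we have $\|S_tb\|\geq t\|M^{\tau-1}b\|\geq t\|b\|/2$. Also $G_1^2=L\Delta/2$. The contribution is therefore $\gtrsim\frac{L\Delta}T\big(1+\widehat a^2(\tau-2)_+^3\big)\gtrsim\widehat a^2L\Delta\tau^3/T$, because $\widehat a\leq1$.

In the third coordinate, the $t$-th squared norm in \eqref{eq:reverse} has mean $\frac{\sigma^2}4\sum_{k<t}\|H_k\|_F^2$. By Lemma \ref{lm:kernel}, this is at least $\sigma^2(K-1)/6$ for each of the $T-4\tau\geq T/2$ indices $4\tau\leq t<T$. Moreover $\ox^{t+1}=(1-a)\ox^t-\alpha\oz^t$, and $(1-a)^k\geq1/2$ for integers $0\leq k\leq1/(2a)$. Thus
\[
\E G_{t+1}^2=\frac{a^2\sigma^2}{4n}\sum_{k<t}(1-a)^{2k}\geq\frac{a^2\sigma^2}{16n}\min\Big\{t,\frac1{2a}\Big\}.
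\]
The mean contribution is therefore $\gtrsim\frac{\sigma^2}n\big(\min\{a,a^2T\}+\widehat a^2(K-1)\big)$. Since $\min\{a,a^2T\}\geq\widehat a^2$, we may replace $K-1$ by $K$. This contribution is a positive semidefinite quadratic form in centered Gaussian variables, and the other two are deterministic. Proposition \ref{pr:pz} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
1. Let $u=L\Delta/T$ and $v=\sigma^2/n$, so that $\RT=\sqrt{uv}+(u^2vK)^{1/3}+u\gamma$. If $aT\leq1$, then $\Phi\geq L\Delta/2$. Otherwise,
\begin{equation}\label{eq:Phi}
\Phi\geq\frac u{2a}+av+\widehat a^2(vK+u\tau^3),
\end{equation}
and the first two terms give $\Phi\geq\sqrt{uv}$. If $a\leq1/\gamma$, then $\Phi\geq u\gamma/2$ and $\Phi^3\geq(\frac u{2a})^2a^2vK=u^2vK/4$. If $a>1/\gamma$, then $\Phi\geq(\tau/\gamma)^3(vK/\gamma^2+u\gamma)$, and the last bracket is at least $(u^2vK)^{1/3}$. In both cases $\Phi\gtrsim(\tau/\gamma)^3\RT$.

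2. Let $\vartheta=\tau/K$. Set $y_0=\beta^3$ if $\vartheta\leq\beta^{-4}$, and $y_0=\beta^9$ otherwise. Take $T=\lceil nK^2/y_0^2\rceil$. Then $T\geq nK^2/\beta^{18}\geq32K\geq8\tau$, and $y\coloneqq K\sqrt{n/T}$ lies in $[y_0/2,y_0]$. It suffices to show that $\sqrt{nT}\,\Phi\gtrsim\beta$ for every $a>0$.

If $aT\leq1$, this follows from $\Phi\geq1/2$ and $nT\geq nK\geq\beta^2$. Otherwise \eqref{eq:Phi} gives
\[
\sqrt{nT}\,\Phi\geq\frac y{2aK}+\widehat a^2\Big(\frac{K^2}y+\frac{y\tau^3}K\Big).
\]
If $a\leq1/\gamma$, the right side is at least $\big((\frac y{2aK})^2\frac{a^2K^2}y\big)^{1/3}=(y/4)^{1/3}\geq\beta/2$. If $a>1/\gamma$, Lemma \ref{lm:net} gives $\widehat a^2\geq1/(25\tau K)$, so the right side is at least $\frac1{25}\big(\frac1{\vartheta y}+y\vartheta^2\big)$. When $\vartheta\leq\beta^{-4}$ we have $\frac1{\vartheta y}\geq\beta$, and otherwise $y\vartheta^2\geq\beta/2$.

3. Let $\epsilon^2$ be the claimed lower bound. Consider the two instances $f_i(x)=\frac L2x^2\pm\epsilon x$ on $\R$, with independent $\mathcal N(0,\sigma^2/4)$ noise. Both are admissible, since $\epsilon^2/(2L)\leq\Delta$ and $\Delta_g=0$. The laws of the $nT$ oracle answers have divergence $8nT\epsilon^2/\sigma^2\leq\log(1/(8\delta))$. For any iterates, the values $\GT^+$ and $\GT^-$ of \eqref{eq:measure} under the two costs satisfy $\GT^++\GT^-\geq2\epsilon^2$. Proposition \ref{pr:bh} with $\mathcal E=\{\GT^+\geq\epsilon^2\}$ gives $\Prob_+(\GT^+\geq\epsilon^2)+\Prob_-(\GT^-\geq\epsilon^2)\geq4\delta$. One of the two probabilities is therefore at least $2\delta$.
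\end{proof}

\section{On the Transient Time}\label{app:trans}

Here $L$, $\Delta$, $\mu$, $\sigma$ and $\chi$ are treated as constants. For non-convex costs,
\[
\RT=\bigO\Big(\frac1{\sqrt{nT}}+\Big(\frac K{nT^2}\Big)^{1/3}+\frac\gamma T\Big).
\]
The second term is at most the first once $T\geq nK^2$, and so is the third once $T\geq n\gamma^2$. Since $\gamma\leq10K$, the transient time is $\bigO(nK^2)$.

For P\L{} costs, take $t_0=6/(\mu\overline\alpha)=\bigO(\gamma)$ and $T_0=\lceil\frac{t_0}3\log(nt_0)\rceil$. The initialization term in Theorem \ref{thm:pl} is then at most $\Delta/(nk_T)$. For $T\geq2\max\{T_0,K\}$ we have $k_T\geq T/2\geq K$, and the whole bound is $\bigO(\ell/(nT))$. The transient time is thus $\bigO(K+\gamma\log(n\gamma))$.

To obtain the entries of the tables, consider lazy uniform weights on the torus of dimension $q\in\{1,2\}$ and side $m$, so that $n=m^q$. The eigenvalues are non-negative and are indexed by frequencies $j\in\mathbb Z^q\cap(-m/2,m/2]^q$, with $1-\lambda_j\asymp\|j\|^2/m^2$. Lemma \ref{lm:net} gives $\gamma\asymp\tau\asymp m^2$ and $K\asymp m^2\sum_{j\neq0}\|j\|^{-2}$. Thus $K\asymp n^2$ on the ring and $K\asymp n\log n$ on the two-dimensional torus. In both cases $\sum_{j\neq0}(1-\lambda_j)^{-4}\asymp m^8$, so $R\lesssim m\asymp(1-\lambda)^{-1/2}$ in Corollary \ref{cor:acc}.

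Finally, let $n$ be even and $\lambda\in[1/2,1)$, and let $W=\lambda W_0+(1-\lambda)J$, where $W_0$ is the permutation matrix of a perfect matching. This matrix has $n/2$ eigenvalues equal to $-\lambda$, the mechanism behind the cubic lower bound of \cite{spectral}. By \eqref{eq:K}, $K\asymp n/(1-\lambda)^3$, so the non-convex transient time is $\Theta\big(n^3/(1-\lambda)^6\big)$. Among bounds that depend only on $n$ and $\lambda$, the exponent $8$ in \cite{acs} can therefore be lowered to $6$, and no further.

\end{document}
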